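# Limits of Scalable Safe Policy Improvement via Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement (SPI) is often scaled up by computing the policy only in the states that the agent visits. This paper bounds the worst-case cost of doing so when the data fully support a much better policy. The planner treats states as opaque. It may sample the model forward and backward in time, read visit counts, and keep a precomputed summary.

Suppose that the model is exact and that some policy with exactly the baseline's state distribution nearly doubles its return. At horizon $H$, any constant improvement can still require $2^{\Omega(H^{1/25})}$ queries per decision or bits of summary. If the improvement must survive a fixed small average model error, the bound rises to $2^{\Omega(\sqrt{H/\log H})}$. This second bound is tight up to logarithms in the exponent: $H^{O(\sqrt H)}$ queries suffice for constant coverage and accuracy. Under this second criterion, a cost of $|S|^{o(1)}$ on $|S|$ states stops being attainable at $H=(\log|S|)^{2\pm o(1)}$.

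## 1. Introduction

An agent deployed in a critical system should replace its controller only when the data justify the change. SPI formalizes this requirement. Given a baseline policy and its trajectories, it seeks a policy that does better in every environment compatible with them (Petrik et al., 2016). SPIBB (Laroche et al., 2019) does this by constrained policy iteration on an estimated model, at a cost that grows with the state space.

Castellini et al. (2023) replace policy iteration by Monte Carlo Tree Search (MCTS) from the current state. Their algorithm, MCTS-SPIBB, has a cost governed by the number of simulations, and they analyze its convergence as that number grows. Its scalability therefore depends on how many simulations an improvement takes.

Unrestricted planning takes exponentially many in the horizon (Kearns et al., 2002). However, that lower bound hides the reward where a baseline almost never goes, and SPI is not expected to find such rewards. SPI also has a resource that ordinary planning lacks, because a dataset can be read backward. The relevant question is thus:

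*If the baseline's own data support a much better policy, can local search improve the baseline at a cost polynomial in the horizon?*

With sampling access, the answer is no. The contributions are:

- **i)** a stretched-exponential lower bound that holds for an exact model, with backward sampling, and with unlimited preprocessing time;
- **ii)** a lower bound of $2^{\Omega(\sqrt{H/\log H})}$ when the improvement must withstand a fixed average model error;
- **iii)** a planner that meets this criterion with $H^{O(\sqrt H)}$ queries, for constant coverage and accuracy;
- **iv)** the resulting threshold, for that criterion, at $H\approx\log^2|S|$.

## 2. Related Work

Three lines of research are relevant.

**Safe policy improvement.** Castellini et al. (2023) and Bianchi et al. (2025) address the computational cost of SPIBB. Engelen et al. (2026) scale it through a given state abstraction. The present results bound all sampling-based local methods at once. The average-error criterion below resembles the model set of Uehara & Sun (2022).

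**Planning and coverage.** State-independent planning originates with Kearns et al. (2002). Belomestny (2026) gives recent bounds under continuity assumptions. Coverage is known to be insufficient for several learning problems with function classes (Foster et al., 2022; Krishnamurthy et al., 2025). Li (2026) obtains $\exp(\Theta(\sqrt H))$ for realizable policy learning with resets under pushforward concentrability. Those works concern learning with a given class. Here the planner has no such class, replans at every state, and samples predecessors.

**Local computation and optimization.** Andoni et al. (2019) give local algorithms and lower bounds for linear systems. The hard instances below draw on three ideas:

- the chain constructions of first-order lower bounds (Nesterov, 2004);
- the percolation view of information loss (Evans & Schulman, 1999);
- the multi-instance treatment of preprocessing (Chung et al., 2020).

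The matching planner applies the method of Chambolle & Pock (2011), in the proximal form of He & Yuan (2012), to occupancy ratios. It uses Laplacian preconditioning as in Jacobs et al. (2019), and it simulates iterations locally as in Parnas & Ron (2007).

## 3. Background

### 3.1. Markov Decision Processes

An MDP $M=\langle S,A,T,\nu\rangle$ has finite state and action sets and an initial distribution $\nu$. Each $T(s,a,\cdot)$ is a distribution on $S\cup\{\text{win},\text{lose}\}$. The performance $\rho(\pi,M)$ is the probability of winning. The occupancy $d^\pi(s,a)$ is the expected number of visits to $(s,a)$.

A discounted MDP with rewards in $[0,1]$ is a special case. Each step ends the episode with probability $1/H=1-\gamma$, and the episode is then won with probability equal to the current reward. In this case $\rho$ is the normalized discounted return.

### 3.2. Safe Policy Improvement

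Let $\pi_0$ be the baseline and $\mu=d^{\pi_0}$, with $\sum_{s,a}\mu(s,a)\le H$. States and pairs of zero occupancy are discarded. For a dataset of complete episodes, take $M$ and $\pi_0$ to be the maximum likelihood estimates. Then $\mu$ is the table of counts divided by the number of episodes.

A policy is **$C$-covered** if $d^\pi\le C\mu$, where $C\ge1$. The admissible environments and the guaranteed improvement are
$$\Xi_\eta=\Big\{M':\sum_{s,a}\mu(s,a)\,\mathrm{TV}\big(T'(s,a,\cdot),T(s,a,\cdot)\big)\le\eta\Big\},$$
$$I_\eta(\pi)=\inf_{M'\in\Xi_\eta}\big[\rho(\pi,M')-\rho(\pi_0,M')\big].$$
SPIBB's admissible set, with $L_1$ errors $e(s,a)$, lies in $\Xi_\eta$ for $\eta=\frac12\sum\mu e$.

Coupling transitions until they first differ gives, for every $C$-covered $\pi$ and $M'\in\Xi_\eta$,
$$|\rho(\pi,M')-\rho(\pi,M)|\le C\eta. \tag{1}$$

### 3.3. Local Planners

A local planner sees states as names. At any state it has seen, it can read $\mu$, $\pi_0$ and the rewards. It learns about transitions through three kinds of queries:

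- A **forward query** at $(s,a)$ samples $T(s,a,\cdot)$.
- A **backward query** at $s$ returns $(s^-,a)$ with probability $\mu(s^-,a)T(s^-,a,s)/\mu(s)$, and "start" otherwise.
- A **random-state query** returns a state with probability proportional to $\mu$.

In a dataset, the first two queries pick a random occurrence and read the next or the previous record.

A planner has **size $m$** if it makes at most $m$ expected queries per decision, whatever the history, and starts with a summary of at most $m$ bits. The summary may be any function of $M$, such as a trained network. Computation and memory during an episode are unrestricted. MCTS-SPIBB is a local planner that uses forward queries.

## 4. Method

The hard instances are described first informally and then in detail. The matching planner follows.

### 4.1. Relay MDPs: Overview

A relay MDP contains a hidden row of reservoirs. Earning reward pushes units into the first reservoir. Other decisions pass units along the row and finally discard them, but the action that does so is hidden. A policy that always passes units on earns full reward without changing the state distribution.

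Every transfer is noisy, so information decays geometrically along the row. A planner that cannot see the far end cannot discard units. It must either give up the extra reward or overfill the row.

With model error, overfilling can be punished in the environment while the model hides the punishment. With an exact model, the punishment is visible and can serve as a sensor. Gates along the row then force each further use of that sensor to cost twice as much as the previous one.

### 4.2. Relay MDPs: Construction

**Reservoirs.** Fix positive log-concave integer weights $e_1,\dots,e_L$ with $e_k=e_{L+1-k}$, and put $e_0=e_{L+1}=0$. A reservoir has a level $x\in\{0,\dots,L\}$. Define
$$p(x)=e_x+e_{x+1},\qquad \beta(x)=e_x/p(x).$$
Log-concavity makes $\beta$ nondecreasing. *Reading* the reservoir gives $b=+1$ if a fresh uniform variable is at most $\beta(x)$, and $b=-1$ otherwise. *Replacing* $b$ by $v\in\{\pm1\}$ changes the level to $x+(v-b)/2$.

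**States.** A state is $(X,i,z)$. Here $X$ lists the levels of reservoirs $1,\dots,K$, the index $i\in\{0,\dots,K\}$ is a *link*, and $z$ is a sign. Under $\nu$:

- the levels are independent, with law proportional to $p$;
- independently, $i=0$ with probability $1/2$, and each other link has probability $1/(2K)$;
- $z=+1$ if $i=0$, and $z$ is uniform otherwise.

Depending on $X$, some links may be *closed* and the state may be *hot*. These rules are specified in each proof. The actions are $a=\pm1$ and the baseline is uniform. The reward is $1$ if $i=0$, $a=+1$ and the state is not hot. Otherwise it is $0$.

**Transitions.** The episode ends with probability $1/H$. Otherwise, put $f=az$ and proceed as follows.

1. Choose at most one *port* $(i,j)$, where $j\in\{i,i+1\}\cap\{1,\dots,K\}$. Each available port has probability $1/2$ if $i\ge1$, and probability $1/(2K)$ if $i=0$. Its orientation is $o=+1$ if $j=i+1$ and $o=-1$ if $j=i$.
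2. If a port was chosen, read reservoir $j$ and toss a *copy coin* with success probability $\theta\le1/4$. If it succeeds and link $i$ is open, replace the bit read by $v=of$. Otherwise replace it by a fresh uniform bit.
3. Draw a new pair $(i,z)$ as under $\nu$.

Averaged over $i$, each of the $2K$ ports has probability $1/(4K)$. Finally, each state is split into many equally likely, randomly named copies (Appendix A.2).

### 4.3. A Matching Planner

The planner takes $C$, $H$, an accuracy $\varepsilon\in(0,1]$ and a depth $n$. Set
$$\alpha=\varepsilon/4,\quad \Lambda=6400/\varepsilon^3,\quad \tau=n/(4\Lambda),\quad n_s=\lceil64\Lambda C^2H^3n^4\rceil .$$
Every call uses fresh randomness.

**Algorithm 1: Act$(s)$**
1. Draw $a\sim\pi_0(s,\cdot)$ and draw $k$ uniformly from $\{1,\dots,n\}$.
2. Return $a$ with probability $\mathrm{Weight}(k,s,a)/C$. Otherwise repeat.

**Algorithm 2: Weight$(k,s,a)$**
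1. If $k=0$, return $1$.
2. Average $n_s$ independent copies of the following quantity, where $s'\sim T(s,a,\cdot)$:
$$\mathrm{Weight}(k-1,s,a)+\tau\mathbf 1\{s'=\text{win}\}-\tfrac14\big[\mathrm{Walk}(k-1,s')-\mathrm{Walk}(k-1,s)\big].$$
3. Return the average, clipped to $[\alpha,C]$.

**Algorithm 3: Walk$(k,s)$**

Let $\hat g(s,a)$ denote a fresh evaluation of
$$(\mathrm{Weight}(k,s,a)-1)+\sum_{j=0}^k(\mathrm{Weight}(j,s,a)-1).$$
Start a total at zero and repeat:
1. If $s$ is terminal, or with probability $1/(H+1)$, return the total.
2. With probability $1/2$, draw $a\sim\pi_0(s,\cdot)$, subtract $\hat g(s,a)$, and move to a forward sample.
3. Otherwise query backward. On "start", return the total. On $(s^-,a)$, add $\hat g(s^-,a)$ and move to $s^-$.

## 5. Theoretical Analysis

The analysis consists of two lower bounds and one upper bound. Call a family of discounted MDPs **well supported** if each member has these properties:

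- there are two actions, the baseline is uniform, and $\mu$ is constant;
- $\rho(\pi_0,M)=\frac14-o(1)$;
- some policy $\pi^*$ has the baseline's state distribution at every time, and $\rho(\pi^*,M)\ge\frac12-o(1)$.

Such a $\pi^*$ is $2$-covered, so $I_\eta(\pi^*)\ge\frac14-3\eta-o(1)$ by (1).

Each instance constructed below is the maximum likelihood model of a dataset in which all pairs have the same, arbitrarily large, count. SPIBB therefore bootstraps nothing and attains $\frac12-o(1)$ in $M$.

The first theorem needs no model error. It applies to every safety criterion whose admissible set contains the model.

**Theorem 5.1.** *For every large integer $H$ there is a well-supported family with horizon $H$ such that every local planner of size $m\le2^{H^{1/25}/3}$ has $\rho(\pi,M)\le\frac14+o(1)$ on some member.*

*Proof (sketch).* Divide the row into blocks, each with a gate at its far end. Information enters a block only while its levels are typical, and the reward reveals it only once the block is hot. An induction doubles, at each block, the number of queries that cannot produce this event. Appendix A.4 gives the full proof. ∎

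The second theorem raises the exponent under average model error. It also controls the number of states.

**Theorem 5.2.** *Fix $\eta\in(0,1/20)$. In each of the following regimes there is a well-supported family with integer horizon $H$ such that every local planner of size $m$ has $I_\eta(\pi)\le\eta+o(1)$ on some member.*

*(a) $H\to\infty$ and $m\le2^{\frac13\sqrt{H/\log H}}$.*

*(b) $\delta\in(0,1]$ is fixed, $\Sigma\to\infty$, $(\log\Sigma)^{2+\delta}\le H\le\Sigma^{\delta/300}$ and $m\le\Sigma^{\delta/300}$. Here the members have at most $\Sigma$ states.*

*Proof (sketch).* The planner cannot learn the sign at link $K$. Its reward is then bounded by the units that are stored or that leak out. An admissible environment punishes both. See Appendix A.5. ∎

The third theorem shows that this exponent is right. Define
$$\chi^2(\pi^*)=\sum_{s,a}\mu(s,a)\big(d^{\pi^*}(s,a)/\mu(s,a)-1\big)^2.$$

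**Theorem 5.3.** *In every MDP with $\sum\mu\le H$, Algorithm 1 uses no summary and $(2CHn/\varepsilon)^{O(n)}$ expected queries per decision. For every $C$-covered $\pi^*$, every $\eta\ge0$ and every $M'\in\Xi_\eta$, its policy satisfies*
$$\rho(\pi,M')\ge\rho(\pi^*,M)-\varepsilon-C\eta-4\Lambda\chi^2(\pi^*)/n^2 .$$
*In particular, $I_\eta(\pi)\ge-\varepsilon-(C+1)\eta$ at every depth. At depth $n=\lceil160C\sqrt H/\varepsilon^2\rceil$,*
$$I_\eta(\pi)\ge\rho(\pi^*,M)-\rho(\pi_0,M)-2\varepsilon-(C+1)\eta .$$

*Proof (sketch).* The mean weights follow a primal-dual iteration that nearly balances the reweighted flow. Nearly balanced weights give a policy that is covered outside an event of small probability. See Appendix A.6. ∎

**Corollary 5.4.** *Fix $\eta\in(0,1/20)$ and $\delta\in(0,1]$. Consider the task of attaining $I_\eta\ge1/15$ whenever some $2$-covered policy improves the baseline by at least $1/4$ in $M$.*

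- *The least worst-case size of a local planner for this task is $\exp(\tilde\Theta(\sqrt H))$.*
- *On MDPs with at most $\Sigma$ states, it is $\Sigma^{o(1)}$ if $H\le(\log\Sigma)^{2-\delta}$.*
- *On those MDPs it is $\Sigma^{\Omega(\delta)}$ if $(\log\Sigma)^{2+\delta}\le H\le\Sigma^{\delta/300}$.*

*Proof.* Use Theorem 5.3 with $C=2$ and $\varepsilon=1/60$. The instances of Theorem 5.2 have an improvement of exactly $1/4$. ∎

## 6. Conclusion

Good coverage does not make sampling-based local SPI polynomial, or even quasi-polynomial, in the horizon. A polynomial guarantee needs further assumptions or access, for example a known factorization of the states.

The exponent $1/2$ is settled here for the average-error criterion only. For an exact model, these results place it between $1/25$ and $1/2$.

## Appendix A. Proofs

### A.1. Properties of Relay MDPs

Put $Y=\sum_j(X_j-L/2)$ and $\Gamma=\sum_j(2\beta(X_j)-1)$.

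**Lemma A.1.**

*(i) Let $\pi^*$ play $a=z$ when all links are open, and uniformly otherwise. Conditional on survival, $\nu$ is stationary for both $\pi_0$ and $\pi^*$.*

*(ii) A backward query returns "start" with probability $1/H$. Otherwise it acts as follows.*
- *It draws a link $i$ and at most one port from their unconditional law.*
- *If there is a port $(i,j)$, it reads a bit $v$ from reservoir $j$ and replaces it by a fresh bit.*
- *It sets $f=ov$ if there is a port, a copy coin succeeds, and link $i$ is open at the resulting levels. Otherwise $f$ is a fresh sign.*
- *If $i=0$, it returns $a=f$. If $i\ge1$, it returns a uniform $a$ and sets $z=af$.*

*(iii) Let $O_t$ indicate that link $K$ is open. For any planner, given the history up to $X_t$ and that step $t$ does not end the episode,*
$$4K\,\mathbb E[Y_{t+1}-Y_t]=\theta\,\mathbb E[a_t\mathbf 1\{i_t=0\}]-\Gamma_t-K\theta\,O_t\,\mathbb E[a_tz_t\mathbf 1\{i_t=K\}]. \tag{2}$$

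*Proof.* Write $P(b\mid x)$ for the reading law. If $x'=x+(v-b)/2$, then
$$p(x)P(b\mid x)=p(x')P(v\mid x').$$
This is trivial for $b=v$. Otherwise both sides equal $e_{\max(x,x')}$. Hence writing a uniform bit preserves the law proportional to $p$.

Under $\pi_0$ the written bit is uniform. Under $\pi^*$ with all links open, the two equally likely ports of a reservoir write bits of means $\theta$ and $-\theta$. Their mixture is again uniform. This proves (i).

Under $\pi_0$, the pair $(f,v)$ has law $\frac14(1+\theta ofv)$ if the link is open, and is uniform otherwise. Bayes' rule and the displayed identity give (ii).

For (iii), each reservoir is read with probability $1/(2K)$, which contributes $-\Gamma_t/(4K)$ to the drift. The two ports of an inner link cancel in expectation. The ports of links $0$ and $K$ give the remaining terms. ∎

### A.2. Removing Names and Summaries

The *view* consists of the link index and hot bit of each state obtained, the actions returned, and the outcomes win, lose and start.

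Put $\bar m=\lceil H^2(m+1)\rceil$. An *anonymous planner* sees only the view and has no summary. Once its steps and queries total $\bar m$, it stops querying and plays uniformly.

Let $Q$ be an integer such that $Q\nu$ is integer valued. Put $k=\lceil Hm\rceil$ and $N=Hk(\bar m+1)^2$. Assign $NQ$ names to states uniformly at random, with $NQ\nu(s)$ names for state $s$. Each transition draws the next state and then a uniform name of it.

The possible assignments form the family. In every member, all names have equal occupancy.

All probabilities used below are rational. After scaling, the expected transition counts form a connected Eulerian multigraph, once start and termination are merged into one vertex. Cutting an Euler tour at that vertex gives the dataset claimed in Section 5.

**Lemma A.2.** *Let the environment be the relay MDP, possibly with an added state-dependent probability of losing at each step. If every anonymous planner has performance at most $\bar\rho\le1$, then every local planner of size $m$ has performance at most $\bar\rho+4/H$ for some assignment.*

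*Proof.* Truncate the planner after $\bar m$ steps and queries. By Markov's inequality, this changes its performance by at most $1/H$.

Fix a summary and run $k$ independent episodes with the same random assignment. Condition on the outcomes of the earlier episodes, and on the names seen before their truncation together with their states.

Every state has at least $N$ names. So, except with probability $k(\bar m+1)^2/N=1/H$, all names drawn before truncation in the current episode are new. A new name is uniform among the unseen names, independently of its state. An anonymous planner can simulate such names. It can also simulate random-state queries and their descendants, which are independent of its own trajectory.

The conditional winning probability is therefore at most $\bar\rho+1/H$. Hence $\mathbb E[\rho^k]\le(\bar\rho+1/H)^k$, where the expectation is over assignments. Summing over the $2^m$ summaries and applying Jensen's inequality gives
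$$\mathbb E\big[\max_{\text{summary}}\rho\big]\le2^{m/k}(\bar\rho+1/H)\le\bar\rho+3/H.\qquad∎$$

### A.3. Decay of Information

An *exploration* grows a forest of nodes by forward and backward queries, choosing each query from the view. Every node carries a hidden state. The exploration may use auxiliary randomness and may know the states of its starting nodes. Real steps count as forward queries.

The random variables of a query fall into three groups:

- **Public variables:** termination, link, port, and the uniform action of a backward query.
- **Variables of a reservoir:** the uniform variable for reading, the fresh bit written, and the copy coin of a forward query.
- **Variables of a link:** its fresh sign, and the copy coin of a backward query.

Consider a block of reservoirs $j_0+1,\dots,j_0+d$ whose $d-1$ inner links are always open. Assume that the status of each link $i\le j_0$ depends only on reservoirs $j\le j_0$. Call reservoirs $j>j_0+d$ and links $i\ge j_0+d$ *upper*.

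**Lemma A.3.** *Run an exploration with at most $q$ queries twice. Let the starting nodes agree, except possibly in signs at upper links. Let the runs share all variables, except that the upper ones may be independent copies.*

*Call an* escape *a backward query, made while the views still agree, that produces different signs $f$ at link $j_0$. An escape has probability at most $q^2(2\theta)^{2d-1}$. Until an escape occurs or the views differ, the runs agree on all reservoirs and links with index at most $j_0$.*

*Proof.* The last assertion follows from the update rules. For the first, shift indices so that $j_0=0$, and put $\lambda=2\theta$.

Consider the $2d-1$ ports of the block other than $(d,d)$. Condition on everything except the copy coins at these ports and the fresh bits used when those coins fail. Condition also on the resulting outputs in the first run. This fixes the first run's forest and states.

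The exploration never sees a coin directly, so the likelihood factorizes. The coins are therefore conditionally independent, and each succeeds with probability at most
$$\frac{\theta}{\theta+(1-\theta)/2}\le\lambda .$$
When a coin fails, the two runs have the same output.

Evaluate the second run on the first run's forest. This gives its true states as long as the views agree. At each node let $\Delta_j=|X_j-\tilde X_j|$, and define
$$\Phi=\sum_{j=1}^d\lambda^{2j-1}\Delta_j+\lambda^{2i}\,\mathbf 1\{1\le i<d,\ z\ne\tilde z\}.$$
Since $\beta$ is monotone, an update of reservoir $j$ satisfies
$$\Delta_j'\le\Delta_j-\mathbf 1\{\text{bits read differ}\}+\mathbf 1\{\text{bits written differ}\}.$$

Follow one path from a starting node, up to its first escape. There are three ways for a term of $\Phi$ to grow.

- A forward query at an inner link $i$ with $z\ne\tilde z$ removes $\lambda^{2i}$. It adds at most $\lambda\cdot\lambda^{2i-1}$ in expectation.
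- A backward query that reads different bits from reservoir $j$ removes $\lambda^{2j-1}$. It adds at most $\lambda\cdot\lambda^{2j-2}$ in expectation.
- A write through port $(d,d)$ adds at most $\lambda^{2d-1}$.

Initially $\Phi=0$, so its stopped expectation is at most $q\lambda^{2d-1}$. The next query on the path escapes with probability at most $\lambda\mathbf 1\{\Delta_1\ge1\}\le\Phi$. Summing over the $q$ queries proves the bound. ∎

The lemma will be applied through the following observation. Consider an episode and its copy in which $z_t$ is flipped when $i_t=K$. The two have the same law. If $|F|\le1$ and the flip does not affect $F$, then
$$\big|\mathbb E[F\,a_tz_t\mathbf 1\{i_t=K\}]\big|\le\Pr(a_t\ne\tilde a_t). \tag{3}$$
For an anonymous planner, the left side is zero when $t\ge\bar m$.

### A.4. Proof of Theorem 5.1

Let $R=\lfloor(H/4)^{1/25}\rfloor$ and set
$$d=R^2,\quad K=R^3,\quad\theta=R^{-5},\quad L=4R^{22},\quad g=4R^{12}.$$
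Then $g=\theta^2L$, $g^2/L=4R^2$ and $KL\le H$. Take $e_k=\binom{L-1}{k-1}$, so that levels are binomial and $\beta(x)=x/L$.

For $1\le J\le R$, block $J$ consists of reservoirs $(J-1)d+1,\dots,Jd$. Its *gate* is link $Jd$. The gate is open exactly when $|X_j-L/2|\le g$ throughout block $J$. All other links are always open. Define
$$h_J=\max_{j>(J-1)d}|X_j-L/2|,\qquad g_J=(2(R-J)+1)g.$$
A state is hot if $h_1>g_0$. A block is called hot if one of its reservoirs causes this.

By Hoeffding's inequality,
$$\nu(h_1>g)\le2Ke^{-8R^2}. \tag{4}$$
Together with Lemma A.1(i), this shows that the family is well supported.

**Lemma A.4.** *Let $R$ be large. An exploration that starts from one node with $h_J\le g_J$ and makes at most $2^{J-1}$ queries creates a node with $h_J>g_{J-1}$ with probability at most $2^{-2R^2}$.*

*Proof.* Let $\epsilon_J$ be the supremum of this probability. One query changes a level by at most one, so $\epsilon_1=0$.

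For $J\ge2$, split the queries into two consecutive phases of at most $q=2^{J-2}$ queries. Condition on everything before a phase. Suppose that all existing nodes have $h_J\le u$, where $u\in\{g_J,g_J+g\}$. It suffices to show that the phase is unlikely to create a node with $h_J>u+g$.

Run the phase twice as in Lemma A.3, using block $J-1$ and independent upper variables. There are three bad events.

**Event 1.** Evaluating either run's variables on the *other* run's forest gives a node with $h_J>u+g$.

Condition on that forest and on the shared variables. The upper variables being evaluated are independent of them. Fix a path from an old node and a reservoir in a block numbered at least $J$.

After the first step of the path, every bit written to this reservoir has conditional mean at most $\theta^2$ in absolute value. Indeed, a backward query writes a fresh bit. A forward query copies its link's sign with probability at most $\theta$. The variables generating that sign may be revealed only when it is used, and they make it a fresh bit with probability at least $1-\theta$.

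Let $y=X_j-L/2$. When $y\ge g$, an update has drift at most
$$\theta^2/2-y/L\le-g/(2L),$$
and its increment lies in $[-1,1]$. By Hoeffding's lemma, $e^{gy/L}$ is a supermartingale in this range.

To exceed $u+g$, the level must climb from $u+1$ to $u+g+1$ without falling below $u+1$. From a given step this has probability at most $e^{-g^2/L}$. A union bound over runs, signs, reservoirs, paths and steps bounds Event 1 by $4Kq^2e^{-4R^2}$.

**Event 2.** There is an escape from block $J-1$. By Lemma A.3, this has probability at most $q^2(2\theta)^{2d-1}$.

**Event 3.** In either run, a query of the phase is made at a node with $h_{J-1}\le g_{J-1}$, and its answer or a descendant created in the phase has $h_{J-1}>g_0$.

Fix the number of that query and condition on the past. The query and its descendants form an exploration from one node with at most $q$ queries. All other queries can be simulated with auxiliary randomness. So Event 3 has probability at most $2q\epsilon_{J-1}$.

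**The views agree.** Suppose that none of these events occurs, and that the views agree before some query. The forests then agree through that query.

By Event 1, both runs have $h_J\le u+g\le g_{J-1}$ on these nodes. So no block numbered at least $J$ is hot. By Event 2, the blocks before $J-1$ and the returned actions agree.

It remains to consider block $J-1$, in case it differs at the new node. Take the first query on the path at which it differs. That query is a forward write through gate $J-1$, made at a node where the gate is open in both runs. That node has $h_{J-1}\le g_{J-1}$ in both runs. By Event 3, block $J-1$ is not hot at the new node in either run.

Thus the hot bits agree. By induction the views agree throughout the phase, and Event 1 gives $h_J\le u+g$ at every node.

Adding the two phases and using $q\le2^{R-2}$ gives
$$\epsilon_J\le2^R\epsilon_{J-1}+4^R\big(Ke^{-4R^2}+(2\theta)^{2R^2-1}\big).$$
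For large $R$ the bracket is at most $2^{-4R^2}$. Hence $\epsilon_J\le2^{R^2+2R-4R^2}\le2^{-2R^2}$. ∎

**The planner cannot discard units.** Consider an anonymous planner. For large $H$, the bound on $m$ gives $\bar m\le2^{R-1}$. By (4) and Lemma A.4, block $R$ is hot at some node before truncation with probability $O(2^{-2R^2})$.

Flipping $z_t$ at link $K$ can change the view only if block $R$ becomes hot in one of the runs, or if there is an escape from it. Lemma A.3 therefore bounds the right side of (3) by $O(2^{-2R^2})$.

**Bounding the reward.** Put $Y_*=Kg_0\le12R^{16}$. Let $F(0)=0$, and let $F'$ equal $1$ on $[-Y_*,Y_*]$, decrease linearly to $0$ at $\pm2Y_*$, and vanish beyond. Then $|F|\le2Y_*$, and $F'$ is $1/Y_*$-Lipschitz. Define
$$G=\frac1H\,\mathbb E\sum_tF'(Y_t)\,a_t\mathbf 1\{i_t=0\},$$
where the sum runs over the steps of the episode.

A state that is not hot has $F'(Y)=1$. The reward is thus at most $F'(Y_t)\mathbf 1\{i_t=0\}(1+a_t)/2$, which gives $\rho\le\frac14+\frac G2$.

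Now telescope $F(Y_t)$ over the episode. Each increment differs from $F'(Y_t)(Y_{t+1}-Y_t)$ by at most $1/(2Y_*)$. Moreover $\Gamma=2Y/L$, so $|F'(Y)\Gamma|\le4Y_*/L$. Equations (2) and (3) yield
$$G\le O\Big(\frac{KY_*}{\theta H}+\frac{Y_*}{\theta L}+\frac K{\theta Y_*}+K\bar m\,2^{-2R^2}\Big)=O(1/R).$$
Lemma A.2 completes the proof. ∎

### A.5. Proof of Theorem 5.2

Let all links be open and no state be hot. Then $\rho(\pi_0,M)=\frac14$ and $\rho(\pi^*,M)=\frac12$.

Take $e_k=k^2(L+1-k)^2$. The normalizer is
$$Z=\sum_xp(x)=\frac{(L+1)^5-(L+1)}{15},$$
so one may take $Q=4KZ^K$. The variable $2\beta(X_j)-1$ has mean zero. Its variance is
$$\frac1Z\sum_x\frac{(e_x-e_{x+1})^2}{e_x+e_{x+1}}\le\frac2Z\sum_x(\sqrt{e_x}-\sqrt{e_{x+1}})^2\le\frac{2(L+1)L^2}Z\le\frac{30}{L^2}.$$
Hence $\mathbb E_\nu|\Gamma|\le\Gamma_*:=\sqrt{30K}/L$.

Put $Y_*=L\sqrt{K\ln(4H/\eta)/2}$. Hoeffding's inequality gives $\nu(|Y|>Y_*)\le\eta/(2H)$.

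**The environment.** Let $M'$ lose at the beginning of each step with probability
$$\kappa(X)=\begin{cases}1&\text{if }|Y|>Y_*,\\ \eta|\Gamma|/(2H\Gamma_*)&\text{otherwise,}\end{cases}$$
and follow $M$ otherwise. The parameters below satisfy $H\ge L\sqrt K$, so $\kappa\le1$. Since $H\,\mathbb E_\nu\kappa\le\eta$, it follows that $M'\in\Xi_\eta$. By (1), $\rho(\pi_0,M')\ge\frac14-\eta$.

**Bounding the reward.** Run an anonymous planner in $M'$. Let $E_t$ indicate that step $t$ is reached and survives the added loss. Put
$$G=\frac1H\,\mathbb E\sum_tE_t\,a_t\mathbf 1\{i_t=0\}.$$
As before, $\rho\le\frac14+\frac G2$. Three estimates control the sum of (2) over the episode.

- The total change in $Y$ is at most $2Y_*+1$.
- The added loss occurs at most once, so $\mathbb E\sum_tE_t|\Gamma_t|\le2H\Gamma_*/\eta$.
- Lemma A.3, applied to the whole row, bounds the right side of (3) by $\bar m^2(2\theta)^{2K-1}$.

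For fixed $\eta$, they give
$$G\le O\Big(\frac{K^{3/2}L\sqrt{\log H}}{\theta H}+\frac{\sqrt K}{\theta L}+K\bar m^3(2\theta)^{2K-1}\Big). \tag{5}$$

**Regime (a).** Choose
$$\theta=\tfrac14,\qquad K=\lfloor\sqrt{H/\log H}\rfloor,\qquad L=\lceil\sqrt K(\log H)^{1/4}\rceil.$$
The first two terms of (5) are $O((\log H)^{-1/4})$. The third is at most $2^{-K+o(K)}$.

**Regime (b).** Put $u=\log_2\Sigma$ and choose
$$\theta=1/\lceil u^{\delta/4}\rceil,\qquad K=\lfloor u/(12\log_2u)\rfloor,\qquad L=\lceil\sqrt K\,\theta^{-1}\log u\rceil.$$
The first term is $O(u^{2+\delta/2}\sqrt{\log H}/H)=o(1)$. The second is $O(1/\log u)$. Since $\bar m=O(\Sigma^{\delta/100})$, the third is at most $\Sigma^{3\delta/100-\delta/24+o(1)}=o(1)$.

For large $u$ one has $L+1\le u$, so $Q\le\Sigma^{5/12+o(1)}$. Also $N=O(\Sigma^{3\delta/100})$. Thus $NQ\le\Sigma$.

In both regimes, Lemma A.2 gives a member on which $\rho(\pi,M')\le\frac14+o(1)$. ∎

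### A.6. Proof of Theorem 5.3

Functions $y$ on $S$ are extended by zero to win and lose. Put
$$r(s,a)=T(s,a,\text{win}),\qquad\nabla y(s,a)=\mathbb E[y(s')\mid s,a]-y(s).$$
Give functions on pairs the inner product $\langle w,w'\rangle=\sum\mu ww'$. Then $\|r\|\le1$. Give functions on states the norm
$$\|y\|_E^2=\nu(y^2)+\mathcal D(y)+\frac2H\sum_s\mu(s)y(s)^2,$$
where
$$\mathcal D(y)=\sum_{s,a}\mu(s,a)\,\mathbb E[(y(s')-y(s))^2\mid s,a].$$
Jensen's inequality gives $\|\nabla y\|\le\|y\|_E$. Let $\nabla^*$ be the adjoint of $\nabla$.

Every finite occupancy satisfies $\nu(y)+\sum d^\pi\nabla y=0$. Applied to $\mu$, this gives, for all $w$,
$$\langle w-1,\nabla y\rangle=\nu(y)+\langle w,\nabla y\rangle. \tag{6}$$
Both sides vanish when $w=d^\pi/\mu$. Define the *imbalance* of $w$ by $\xi(w)=\|\nabla^*(w-1)\|_E$.

Let $t(s,a)$ be the termination probability. Take $y=1$ on $S$ in (6). Since $\|1\|_E\le2$, every $w\ge0$ satisfies
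$$\langle w,r\rangle\le\langle w,t\rangle\le1+2\xi(w). \tag{7}$$

**Lemma A.5.** *Let $\alpha\le w\le C$ with $\alpha\le\frac14$, and suppose $\xi=\xi(w)\le\sqrt\alpha$. For every $M'\in\Xi_\eta$, the policy $\pi\propto\pi_0w$ satisfies*
$$\rho(\pi,M')\ge\langle w,r\rangle-5\xi/\sqrt\alpha-C\eta.$$

*Proof.* Let $P$ be the transition matrix of $\pi$ on $S$. It is transient, because $\pi\ge(\alpha/C)\pi_0$. Put $c(s)=\sum_a\mu(s,a)w(s,a)$.

Monotone iteration from zero gives a solution of $x=\min(c,\nu+P^\top x)$. The surplus $u=\nu+P^\top x-x$ is nonnegative and is supported on $U=\{x=c\}$.

Abort the episode on arrival at $s$ with probability $u(s)/(u(s)+x(s))$. By transience, the resulting process has state occupancy $x$. Its pair occupancy is therefore at most $w\mu$, and it aborts with probability $\sum_su(s)$.

Let $h(s)$ be the probability that $\pi$, without aborts, reaches $U$ from $s$. Then $h=1$ on $U$ and $Ph=h$ off $U$. By (6),
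$$\langle w-1,\nabla h\rangle=\nu(h)+c^\top(Ph-h)=\nu(h)+x^\top(Ph-h)=\sum_su(s).$$
So the abort probability is at most $\xi\|h\|_E$.

To bound this norm, put $\phi=2h-h^2$. Since $(1-h)(Ph-h)=0$,
$$\mathbb E_\pi[(h(s')-h(s))^2\mid s]=\phi(s)-P\phi(s).$$
Sum with weights $c$, and use $\|\phi\|_E\le2\|h\|_E$:
$$\alpha\mathcal D(h)\le-\langle w,\nabla\phi\rangle\le1+2\xi\|h\|_E.$$
Also $\|h\|_E^2\le3+\mathcal D(h)$. Hence $v=\sqrt\alpha\|h\|_E$ satisfies $v^2\le3+2v$, so $v\le3$. The abort probability is at most $3\xi/\sqrt\alpha$.

By (7), the terminal flow of $w\mu$ exceeds that of the aborted process by at most $2\xi+3\xi/\sqrt\alpha$. Since $r\le t$, the same bound holds for the winning flow. Finally, the coupling behind (1) applies to the aborted process, whose occupancy is at most $C\mu$. ∎

**The exact iteration.** Put $\sigma=\Lambda/n$, so that $\sigma\tau=\frac14$. Starting from $(w_0,y_0)=(1,0)$, let
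$$y_{k+1}=y_k-\sigma\nabla^*(w_k-1),\qquad w_{k+1}=\mathrm{clip}_{[\alpha,C]}\big(w_k+\tau r+\tau\nabla(2y_{k+1}-y_k)\big). \tag{8}$$
For $\zeta=(w,y)$ define
$$\mathcal L(w,y)=\langle w,r\rangle+\langle w-1,\nabla y\rangle,\qquad\|\zeta\|_*^2=\frac{\|w\|^2}\tau+\frac{\|y\|_E^2}\sigma-2\langle w,\nabla y\rangle .$$
This quadratic form is positive definite, and
$$\tfrac34\|w\|^2/\tau\le\|\zeta\|_*^2\le\tfrac32\big(\|w\|^2/\tau+\|y\|_E^2/\sigma\big).$$

The optimality condition for the projection in (8) gives, for every $\zeta$ with $\alpha\le w\le C$,
$$\mathcal L(w,y_{k+1})-\mathcal L(w_{k+1},y)\le\langle\zeta_k-\zeta_{k+1},\zeta_{k+1}-\zeta\rangle_*. \tag{9}$$
Apply (9) to two inputs, test each output against the other, and add. The left sides cancel, which shows that one step is nonexpansive in $\|\cdot\|_*$.

The right side of (9) is at most $\frac12(\|\zeta_k-\zeta\|_*^2-\|\zeta_{k+1}-\zeta\|_*^2)$. Let $\bar w=\frac1n\sum_{k=1}^nw_k$. Sum (9) over $k$ with the test point
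$$w=\alpha+(1-\alpha)d^{\pi^*}/\mu,\qquad y=-\tfrac\Lambda2\nabla^*(\bar w-1).$$
This $w$ has zero imbalance, so
$$\langle\bar w,r\rangle\ge(1-\alpha)\rho(\pi^*,M)+\tfrac\Lambda4\xi(\bar w)^2-4\Lambda\chi^2(\pi^*)/n^2. \tag{10}$$
With $\pi^*=\pi_0$, equations (7) and (10) give $\Lambda\xi(\bar w)^2/4\le1+2\xi(\bar w)$. Hence $\xi(\bar w)\le3/\sqrt\Lambda$.

**The sampled iteration.** Let $w_k'$ be the mean of $\mathrm{Weight}(k,\cdot)$, and let $g$ be the mean of $\hat g$. The mean $y$ of $\mathrm{Walk}(k,\cdot)$ satisfies
$$\Big(2+\frac2H\Big)\mu(s)y(s)=\sum_a\mu(s,a)\big(\mathbb E[y(s')\mid s,a]-g(s,a)\big)+\sum_{s^-,a}\mu(s^-,a)T(s^-,a,s)\big(y(s^-)+g(s^-,a)\big).$$
By flow conservation for $\mu$, these are the equations $\langle y,y'\rangle_E=\langle g,\nabla y'\rangle$ for all $y'$. Thus $y=\nabla^*g$.

Eliminating $y_k$ from (8) gives
$$2y_{k+1}-y_k=-\sigma\nabla^*\Big[(w_k-1)+\sum_{j\le k}(w_j-1)\Big].$$
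So the $w_k'$ follow (8), apart from the bias caused by clipping a sample average.

The length of a walk has second moment at most $3H^2$, and $|\hat g|\le2nC$. One sample in Algorithm 2 therefore has root mean square at most $4CHn$. Clipping is $1$-Lipschitz, so the bias has norm at most
$$4CH^{3/2}n/\sqrt{n_s}\le1/(2n\sqrt\Lambda).$$
By nonexpansiveness these errors add, giving $\|w_k'-w_k\|\le1/\sqrt\Lambda$ for $k\le n$.

The average $\bar w'$ thus has imbalance at most $4/\sqrt\Lambda=\varepsilon^{3/2}/20$. It also satisfies $\langle\bar w',r\rangle\ge\langle\bar w,r\rangle-\varepsilon/80$. Algorithm 1 samples exactly from $\pi\propto\pi_0\bar w'$. Lemma A.5 and (10) give the stated bound, since $\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{80}\le\varepsilon$.

The two consequences follow from (1), $\chi^2(\pi_0)=0$ and $\chi^2(\pi^*)\le C^2H$.

Finally, a call to Weight makes $O(n_sHn)$ expected queries and calls at lower depth. Algorithm 1 needs at most $C/\alpha$ expected attempts. The expected cost is therefore $(2CHn/\varepsilon)^{O(n)}$. ∎
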